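# Minimum Width of Leaky-ReLU and ReLU Neural Networks for Exact Representation

Claude

*Autonomous unpublished manuscript*

## Abstract

Deep neural networks approximate all continuous maps only if they are wide enough. For leaky-ReLU networks with $d_x$ inputs and $d_y$ outputs, Li, Duan, Ji and Cai identified the threshold as $w_{\min}=\max(d_x,d_y)+\Delta(d_x,d_y)$, where $\Delta$ is a topological quantity whose value is unknown in general. These networks are piecewise linear, so one can also ask for zero error. We prove that this costs at most two neurons: for all $d_x$ and $d_y$, every piecewise linear map on a cube is *equal* to a leaky-ReLU network, and to a ReLU network, of width $w_{\min}+2$. This follows from a theorem about individual maps. A piecewise linear map that is a uniform limit of networks of width $N$, with any continuous activation, is itself a leaky-ReLU or ReLU network of width $N+5$. Width $N+2$ suffices if the activation is monotone and $N\ge d_x+3$. For $d_y\ge 2d_x+2$ we determine the width for exact representation, which is $d_y$ for leaky-ReLU and $d_y+1$ for ReLU. The main proof embeds the mapping cylinder of the target map and lets the network collapse it.

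## 1. Introduction

Universal approximation theorems say which functions a neural network can approach. The classical theorem of Cybenko (1989) concerns one hidden layer of unlimited width. For deep networks of bounded width, Hanin and Sellke (2017) showed that the least sufficient width lies between $d_x+1$ and $d_x+d_y$. Li et al. (2023) and Hwang (2025) then identified it, for leaky-ReLU networks, with the least dimension in which every continuous map can be approximately lifted to a diffeomorphism.

A second question is which functions a network can compute with no error. ReLU networks of unlimited size compute exactly the piecewise linear (PL) maps (Arora et al., 2018). For *depth*, the two questions have different answers. One hidden layer approximates every continuous function, but it cannot compute $\max(0,x_1,x_2)$ near the origin.

For *width*, a large gap also looks plausible. The constructions at minimum width use invertible layers, and their depth grows as the error tends to zero. If all weight matrices have full rank, exact representation needs width $d_x+d_y$ (Section 2.1). This exceeds $w_{\min}$ by $d_x$ when $d_y>2d_x$.

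We show that the true gap is bounded by an absolute constant, both in the worst case and for each individual map. The proof does not need to know the value of $w_{\min}$. It turns the existence of approximations into one finite network.

**Table 1.** Minimum widths for uniform approximation ($w_{\min}$) and for exact representation of all PL maps ($w_{\rm ex}$).

| Reference | Dimensions | Activation | Result |
|---|---|---|---|
| Hanin and Sellke (2017) | all | ReLU | $d_x+1\le w_{\min}\le d_x+d_y$ |
| Li et al. (2023) | all | leaky-ReLU | $w_{\min}=\max(d_x,d_y)+\Delta$ |
| Hwang (2025) | all | leaky-ReLU | $w_{\min}\le\max(2d_x+1,d_y)$ |
| Hanin (2019) | $d_y=1$ | ReLU | $w_{\rm ex}\le d_x+3$ |
| Theorem 2.2 | all | both | $w_{\min}\le w_{\rm ex}\le w_{\min}+2$ |
| Theorem 4.2 | $d_y\ge 2d_x+1$ | leaky-ReLU | $w_{\rm ex}=\max(2d_x+2,d_y)$ |
| Theorem 4.2 | $d_y\ge 2d_x+2$ | ReLU | $w_{\rm ex}=d_y+1$ |

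### 1.1 Contributions

1. Theorem 2.2 shows that the widths for exact representation and for uniform approximation differ by at most two, in all dimensions.
2. Theorem 2.3 gives a bounded gap for every individual PL map, even when the approximating networks use an arbitrary continuous activation. Corollary 2.4 derives an algorithm that estimates how narrow a network for a given map can be.
3. Theorem 4.2 shows that the gap can be positive, and that ReLU and leaky-ReLU networks need different widths. Li et al. (2023) asked for such a distinction between the two activations.

### 1.2 Related work

**Width bounds.** Park et al. (2021) and Cai (2023) determined minimum widths for $L^p$ approximation. In the uniform norm, Hwang (2025) and Chu and Weinkove (2026) obtained exact values in special dimensions. Our auxiliary Lemma 4.1 follows their use of maps that identify antipodal points. On the exact side, Hanin (2019) treated scalar functions, and Rochau et al. (2024) expressed strictly monotone PL functions of one variable by leaky-ReLU layers. Changing one coordinate at a time is central to the approximate constructions of Duan et al. (2022) and Hwang (2025). Our ReLU construction also uses the max–min strings of Hanin and Sellke (2017).

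**Limits of embeddings.** Shchepin and Shtan'ko asked whether a limit of a *sequence* of embeddings is the endpoint of a *continuous deformation* of embeddings. Melikhov (2002) showed that this fails in general but holds for PL maps in codimension at least three. His theorem is our main topological input, together with results of Bryant (1972) and Edwards (1975). The simplicial mapping cylinder goes back to Whitehead; see Cohen (1967). Cutting a PL motion into straight pushes is in the spirit of the linear moves of Hudson and Zeeman (1964). What we add is the conversion of an embedded mapping cylinder into an exact narrow network.

### 1.3 Organization

Section 2 states the main results. Section 3 presents the construction and proves Theorem 2.3. Section 4 treats small and large output dimensions and completes the proof of Theorem 2.2. Section 5 discusses what remains open. The quoted theorems and the remaining proofs are in the appendix.

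## 2. Main results

Throughout, $\mathcal K\subset\mathbb R^{d_x}$ is a convex polytope with nonempty interior, such as a cube. Let $\mathcal N_N(\sigma)$ be the set of maps $\mathcal K\to\mathbb R^{d_y}$ of the form
$$x\mapsto W_{L+1}\,\sigma\big(W_L(\cdots\sigma(W_1x+b_1)\cdots)+b_L\big)+b_{L+1},$$
with any depth $L$ and with $N$ neurons in each hidden layer. We fix $\alpha\ge0$ with $\alpha\ne1$, and set
$$\sigma_\alpha(t)=\begin{cases}t,&t>0,\\ \alpha t,&t\le0.\end{cases}$$
This is the leaky-ReLU for $\alpha>0$ and the ReLU for $\alpha=0$. From now on, $w_{\min}=\max(d_x,d_y)+\Delta(d_x,d_y)$ denotes the least width at which leaky-ReLU networks are dense in $C(\mathcal K,\mathbb R^{d_y})$.

### 2.1 Main theorem

**Definition 2.1.** For a PL map $f:\mathcal K\to\mathbb R^{d_y}$, let $w(f)$ be the least $N$ with $f\in\mathcal N_N(\sigma_\alpha)$. Let $w_{\rm ex}$ be the supremum of $w(f)$ over all such maps.

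**Theorem 2.2.** *For all $d_x,d_y\ge1$, and for both leaky-ReLU and ReLU networks,*
$$w_{\min}\le w_{\rm ex}\le w_{\min}+2 .$$

The main step concerns one map at a time.

**Theorem 2.3.** *Let $\sigma$ be any continuous activation, and let $f$ be a PL map in the uniform closure of $\mathcal N_N(\sigma)$. Then $w(f)\le N+5$. If $\sigma$ is monotone and $N\ge d_x+3$, then $w(f)\le N+2$.*

We make three comments. First, nothing is assumed about the depths, weights or Lipschitz constants of the approximating networks.

Second, singular weight matrices are essential, although they can be ignored for approximation. Suppose that $f$ is constant on an open set and that its image affinely spans $\mathbb R^{d_y}$. A network for $f$ of width $N\ge d_x$ with full-rank matrices embeds that open set in a fibre of the output layer. This fibre has dimension $N-d_y$, so $N\ge d_x+d_y$.

Third, the least width of a given map can be estimated without a search over all depths.

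**Corollary 2.4.** *Let $N_0=\max\big(d_x+3,\lceil 3(d_x+1)/2\rceil\big)$. There is an algorithm which, given a PL map $f$ with rational data, returns an integer $W$ with*
$$w(f)\le W\le\max(w(f),N_0)+2 .$$

### 2.2 Proof ideas

Suppose that $f$ is a limit of leaky-ReLU networks of width $N\ge\max(d_x+3,d_y)$. Then $F=(f,0):\mathcal K\to\mathbb R^N$ is a limit of embeddings. By Melikhov's theorem, $F$ is the endpoint of a continuous path of embeddings. If we record time in one extra coordinate, this path becomes an embedding of the mapping cylinder of $F$ in $\mathbb R^{N+1}$.

The cylinder can be triangulated, and its embedding can be made PL. Its top is a copy of $\mathcal K$ and its bottom is $F(\mathcal K)$. Finitely many simple retractions collapse the cylinder onto its bottom, and they carry each point $x$ of the top exactly to $F(x)$. We cut each retraction into pushes along fixed directions, and a network performs each push with one more neuron. Thus one extra neuron records time and the other serves as workspace.

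## 3. Cylinder–slide–network approach

We use two kinds of elementary maps. A **slide** of $\mathbb R^q$ is a PL map
$$z\mapsto z+u(z)\,v,$$
with $v\neq0$ a fixed vector and $u$ scalar, that is nondecreasing on every line parallel to $v$. A slide may collapse segments. It is a **shear** if $u$ is constant on these lines.

For the second kind, let $B$ be a compact polyhedron, let $\phi\ge0$ be a PL function on $B$, and let
$$R=\{(p,s):p\in B,\ 0\le s\le\phi(p)\}.$$
Let $T:R\to\mathbb R^q$ be a PL embedding, and let $M_0\subset\mathbb R^q$ be a compact polyhedron with $M_0\cap T(R)=T(B\times\{0\})$. The **column retraction** $M_0\cup T(R)\to M_0$ fixes $M_0$ and sends $T(p,s)$ to $T(p,0)$.

The construction has three steps:

1. **(Cylinder)** Write the target as an affine map followed by column retractions.
2. **(Slide)** Write each column retraction as a composition of slides.
3. **(Network)** Compute each slide with one additional neuron.

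All three steps are exact.

### 3.1 Theory of the approach

**Lemma 3.1.** *Let $N\ge d_x+3$, and let the PL map $F:\mathcal K\to\mathbb R^N$ be a uniform limit of embeddings. Then*
$$(F,0)=r_k\circ\cdots\circ r_0\circ A,$$
*where $A:\mathcal K\to\mathbb R^{N+1}$ is affine and the $r_i$ are column retractions in $\mathbb R^{N+1}$.*

The retraction $r_0$ carries a flat copy of $\mathcal K$ to the top of the cylinder. Each later retraction removes one vertex of the cylinder.

**Lemma 3.2.** *Every column retraction in $\mathbb R^q$ is the restriction of a finite composition of slides of $\mathbb R^q$.*

The columns $s\mapsto T(p,s)$ are broken lines. We cut them into layers so that all segments in one layer are parallel. Since $T$ is an embedding, these segments are disjoint, and collapsing them preserves order along their common direction.

**Lemma 3.3.**

*(a) If $\alpha>0$, every shear of $\mathbb R^q$ is a $\sigma_\alpha$-network of width $q$.*

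*(b) For leaky-ReLU and for ReLU, every slide of $\mathbb R^q$ agrees on any given compact set with a network of width $q+1$.*

Networks of the same width can be composed, and affine maps are absorbed in the adjacent layers. The three lemmas therefore give the following.

**Corollary 3.4.** *If $N\ge d_x+3$ and the PL map $F:\mathcal K\to\mathbb R^N$ is a uniform limit of embeddings, then $w(F)\le N+2$.*

### 3.2 Proof of Theorem 2.3

Let $f_j\in\mathcal N_N(\sigma)$ converge uniformly to $f$. We first reduce to the case $d_x,d_y\le N$.

Each $f_j$ takes values in an affine subspace of dimension at most $N$. So does $f$, because affine independence is an open condition. After projecting onto that subspace, we may assume $d_y\le N$.

Suppose that $d_x>N$. The formula for $f_j$ is defined on all of $\mathbb R^{d_x}$, and $f_j=f_j\circ P_j$ for an orthogonal projection $P_j$ of rank $N$. Pass to a subsequence with $P_j\to P$. The points
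$$x_j=Px+(I-P_j)(x-Px)$$
converge uniformly to $x\in\mathcal K$, and $f_j(Px)=f_j(x_j)$. Hence $f_j(Px)\to f(x)$ uniformly on compact subsets of the interior of $\mathcal K$. By convexity and continuity, $f=\bar f\circ P$ on $\mathcal K$, where $\bar f$ is PL on the polytope $P\mathcal K$. Precomposing with homotheties of $P\mathcal K$ shows that $\bar f$ is a uniform limit of width-$N$ networks. So we may assume $d_x\le N$.

Now pad inputs and outputs with zeros. Every affine self-map of $\mathbb R^N$ is a locally uniform limit of homeomorphisms. If $\sigma$ is monotone, so is the activation layer, by replacing $\sigma(t)$ with $\sigma(t)\pm\varepsilon t$. Such limits are closed under composition. Therefore $(f,0)$ is a uniform limit of embeddings in $\mathbb R^N$. If $N\ge d_x+3$, Corollary 3.4 gives $w(f)\le N+2$.

For arbitrary continuous $\sigma$, add one coordinate $s$. The homeomorphism $(z,s)\mapsto(z,s+\sigma(z_i))$, followed by a linear map, takes $(z,0)$ to the same point with $z_i$ replaced by $\sigma(z_i)$. Hence $(f,0)$ is a limit of embeddings in $\mathbb R^{N+1}$, and so also in $\mathbb R^{N+3}$. Since $N+3\ge d_x+3$, Corollary 3.4 gives $w(f)\le N+5$. ∎

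## 4. Effect of the output dimension

### 4.1 Small output dimensions

To deduce Theorem 2.2, we need to know when $w_{\min}\ge d_x+3$.

**Lemma 4.1.** *If $1\le c\le d_x$ and $d_y\ge2c$, then $w_{\min}\ge d_x+c+1$.*

*Proof of Theorem 2.2.* PL maps are dense in $C(\mathcal K,\mathbb R^{d_y})$, which gives the lower bound for leaky-ReLU. The ReLU is a limit of iterates of a leaky-ReLU or of its inverse $t\mapsto-\sigma_\alpha(-t)/\alpha$. So ReLU networks are limits of leaky-ReLU networks of the same width, and the lower bound holds for them too.

If $d_y\ge4$, then $w_{\min}\ge d_x+3$. This follows from Lemma 4.1 when $d_x\ge2$, and from $w_{\min}\ge d_y$ when $d_x=1$. Theorem 2.3 now gives the upper bound.

If $d_y\le3$, then $w_{\min}\ge d_x+d_y-1$, by Lemma 4.1 with $c=1$ and the known value $d_x+1$ for $d_y=1$. The map $(x,0)\mapsto(x,f(x))$ is obtained from $d_y$ shears of $\mathbb R^{d_x+d_y}$. Lemma 3.3(b) gives
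$$w_{\rm ex}\le d_x+d_y+1\le w_{\min}+2. \qquad ∎$$

### 4.2 The case $d_y>2d_x$

Here $w_{\min}=d_y$ (Li et al., 2023; Hwang, 2025), and we can say more.

**Theorem 4.2.**

*(a) For leaky-ReLU networks and $d_y\ge2d_x+1$, we have $w_{\rm ex}=\max(2d_x+2,d_y)$.*

*(b) For ReLU networks and $d_y\ge2d_x+2$, we have $w_{\rm ex}=d_y+1$.*

The smallest example with $w_{\rm ex}>w_{\min}$ in this range is a polygonal path in $\mathbb R^3$ that runs along every edge of the complete graph on five vertices. Leaky-ReLU networks of width three approximate it. None computes it, because the image of an interval under such a network always embeds in the plane.

## 5. Discussion

**General activation.** By Theorem 2.3, replacing ReLU by any continuous activation, and accepting an arbitrarily small error, saves at most five neurons of width on any PL map. By contrast, the same relaxation reduces the depth of every map to one hidden layer.

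**The constant and the value of $\Delta$.** Theorem 4.2 shows that the constant $2$ in Theorem 2.2 cannot be replaced by $0$. We have not decided whether it can be replaced by $1$. We also do not compute $\Delta(d_x,d_y)$ in general. Our results show that it is determined, up to two, by a problem about finite exact computation.

**Depth.** Lemmas 3.2 and 3.3 are explicit once the embedded cylinder is given. The topological theorems we quote do not bound the complexity of that embedding, so we obtain no depth bound in Theorems 2.2 and 2.3.

## Appendix A. Notation and quoted results

A compact polyhedron is a finite union of convex polytopes. A map is PL if it is continuous and is affine on each member of a finite cover by convex polyhedral sets. A PL map between compact polyhedra is simplicial for suitable triangulations. A PL map from a compact polyhedron in $\mathbb R^k$ to $\mathbb R^q$ extends to a PL map on $\mathbb R^k$. See Rourke and Sanderson (1972). We write $t^+=\max(t,0)$.

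For a surjection $F:X\to Y$, the **mapping cylinder** $\operatorname{Cyl}(F)$ is the quotient of $X\times[0,1]$ that identifies $(x,1)$ and $(x',1)$ when $F(x)=F(x')$. It contains $Y$ as the level $t=1$.

In (T1)–(T3), $X$ is a compact polyhedron with $\dim X\le q-3$.

**(T1)** (Melikhov, 2002.) Let $F:X\to\mathbb R^q$ be PL and a uniform limit of embeddings. Then there are an embedding $g:X\to\mathbb R^q$ and a homotopy $H_t:\mathbb R^q\to\mathbb R^q$, $0\le t\le1$, such that $H_t$ is a homeomorphism for $t<1$ and $H_1\circ g=F$.

**(T2)** (Bryant, 1972.) Every topological embedding $X\to\mathbb R^q$ is a uniform limit of PL embeddings.

**(T3)** (Edwards, 1975.) Let $e:X\to\mathbb R^q$ be a PL embedding. Every PL embedding sufficiently close to $e$ equals $h\circ e$ for some compactly supported PL homeomorphism $h$ of $\mathbb R^q$.

We also use two facts about PL functions.

**(P1)** (Wang and Sun, 2005.) Every PL function on $\mathbb R^k$ is a linear combination of maxima of $k+1$ affine functions.

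**(P2)** (Ovchinnikov, 2002.) Every PL function on $\mathbb R^k$ is a finite maximum of finite minima of affine functions.

## Appendix B. Proofs

### B.1 Proof of Lemma 3.1

Put $Y=F(\mathcal K)$, and regard $\mathbb R^N$ as $\mathbb R^N\times\{0\}\subset\mathbb R^{N+1}$.

**Step 1: a simplicial model.** Triangulate $\mathcal K$ and $Y$ so that $F$ is simplicial. Partially order the disjoint union of their nonempty simplices as follows. Within each complex, use the face relation. For $\rho$ in $Y$ and $\tau$ in $\mathcal K$, set $\rho<\tau$ when $\rho\subseteq F(\tau)$. Let $M$ be the simplicial complex whose simplices are the chains of this order.

In a chain $\rho_0<\dots<\rho_i<\tau_0<\dots<\tau_j$, we have $i\le\dim\tau_0$ and $j\le d_x-\dim\tau_0$. Hence $\dim M\le d_x+1$.

Choose a relative interior point of each simplex of $Y$. Then choose one in each simplex $\tau$ of $\mathcal K$ that $F$ maps to the chosen point of $F(\tau)$. The resulting derived subdivisions identify $\mathcal K$ and $Y$ with subcomplexes of $M$. Let $r:M\to Y$ be the simplicial retraction that sends each vertex $\tau$ to the vertex $F(\tau)$. Then $r|_{\mathcal K}=F$.

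**Step 2: $M$ is homeomorphic to $\operatorname{Cyl}(F)$, by a map fixing $Y$.** The complex $M$ is built from $Y$ by attaching one cone for each simplex $\tau$ of $\mathcal K$, in order of dimension. The base of this cone is the union of $F(\tau)$ and the cones for the proper faces of $\tau$. It therefore suffices to show that $\operatorname{Cyl}(F|_\tau)$ is a cone on $\operatorname{Cyl}(F|_{\partial\tau})\cup F(\tau)$. The homeomorphism can then be extended one cone at a time.

Let $x_1,\dots,x_k$ be barycentric coordinates on $\tau$. Let $\bar x_i$ be the average of the coordinates of those vertices that have the same image as vertex $i$. Then $F(x)=F(x')$ if and only if $\bar x=\bar x'$. So the map $(x,t)\mapsto((1-t)x+t\bar x,\,t)$ identifies $\operatorname{Cyl}(F|_\tau)$ with
$$C=\{(z,t)\in\tau\times[0,1]:\ z_i\ge t\bar z_i\text{ for all }i\}.$$
The proposed base corresponds to the subset $C_0$ on which at least one of these inequalities is an equality.

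Let $o=((1/k,\dots,1/k),0)$. For $(z,t)\in C$ and $0\le\mu<1$, the slack in the $i$-th inequality at the point $(1-\mu)o+\mu(z,t)$ is
$$\frac{(1-\mu)(1-\mu t)}{k}+\mu\,(z_i-\mu t\bar z_i)>0 .$$
Thus $C$ is star-shaped about $o$, and each ray from $o$ meets $C_0$ at most once. A segment from $o$ to a point of $C\setminus C_0$ can be prolonged in $C$, since $t<1$ and all $z_i>0$ at such a point. So $C$ is the cone on $C_0$ with apex $o$.

**Step 3: a PL embedding.** Take $g$ and $H_t$ from (T1). The map
$$(x,t)\mapsto\big(H_t(g(x)),\,1-t\big)$$
induces a continuous injection $\operatorname{Cyl}(F)\to\mathbb R^{N+1}$ which is the inclusion on $Y$. By compactness and Step 2, it is a topological embedding of $M$.

Since $\dim M\le(N+1)-3$, (T2) approximates it by a PL embedding. The restriction of this embedding to $Y$ is close to the inclusion. Correcting by the homeomorphism from (T3), we obtain a PL embedding
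$$e:M\to\mathbb R^{N+1}\quad\text{with}\quad e(y)=y\ \text{ for all }y\in Y .$$

**Step 4: collapsing the cylinder.** List the simplices $\tau_1,\dots,\tau_k$ of $\mathcal K$ in order of nondecreasing dimension. Let $M_i$ be the subcomplex of chains that avoid $\tau_1,\dots,\tau_i$. Thus $M_0=M$ and $M_k=Y$.

Fix $i$, and consider the vertices $a=\tau_i$ and $b=F(\tau_i)$ of $M_{i-1}$. Every remaining element below $a$ is a face of $b$, and every element above $a$ is above $b$. So $b$ can be added to any chain of $M_{i-1}$ containing $a$. The closed star of $a$ is therefore a join $a*b*S$, and it meets $M_i$ in $B=b*S$.

Let $\phi(p)$ be the barycentric coordinate of $p\in B$ at the vertex $b$, and put
$$T(p,s)=e\big(p+s(a-b)\big),\qquad 0\le s\le\phi(p).$$
This PL embedding parametrizes $e(a*b*S)$. Its column retraction $r_i:e(M_{i-1})\to e(M_i)$ corresponds to the simplicial map that sends $a$ to $b$ and fixes the other vertices. Consequently
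$$r_k\circ\dots\circ r_1\circ e|_{\mathcal K}=e\circ r|_{\mathcal K}=(F,0).$$

**Step 5: reaching the top of the cylinder.** The map $e|_{\mathcal K}$ is affine near some interior point of $\mathcal K$. Let $\kappa_\lambda$ be the homothety of ratio $\lambda\in(0,1]$ about this point. The maps $e\circ\kappa_\lambda$ form a continuous path of PL embeddings of $\mathcal K$, and they are affine for small $\lambda$. By (T3), their class modulo compactly supported PL homeomorphisms is locally constant in $\lambda$. Hence $e|_{\mathcal K}=h\circ A_0$, where $A_0$ is an affine embedding and $h$ is such a homeomorphism.

Choose a vector $v$ that is not parallel to the affine span of $A_0(\mathcal K)$. Then
$$T(x,s)=h\big(A_0(x)+sv\big),\qquad 0\le s\le s_0,$$
is a PL embedding. For large $s_0$, the map $A(x)=T(x,s_0)=A_0(x)+s_0v$ is affine. The column retraction $r_0$ onto $T(\mathcal K\times\{0\})$ satisfies $r_0\circ A=e|_{\mathcal K}$. Together with Step 4, this proves the lemma. ∎

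### B.2 Proof of Lemma 3.2

We begin with a decomposition that will be used twice.

**Lemma B.1.** *Let $T:\mathbb R^k\times\mathbb R\to\mathbb R^q$ be PL. There are PL functions $u_1\le\dots\le u_l$ on $\mathbb R^k$ and constant vectors $v_1,\dots,v_{l+1}$ such that, for every $p$,*
$$\partial_sT(p,s)=v_j\quad\text{whenever }u_{j-1}(p)<s<u_j(p).$$
*Here $u_0=-\infty$ and $u_{l+1}=+\infty$.*

*Proof.* Choose a finite hyperplane arrangement, including the hyperplane $s=0$, on whose cells $T$ is affine. The hyperplanes not parallel to the $s$-axis are graphs of affine functions of $p$. Sorting these functions pointwise gives PL functions $u_1\le\dots\le u_l$.

For $p$ in a dense set, $T(p,\cdot)$ is affine between consecutive $u_j(p)$, with derivative in a fixed finite set $V$. By continuity, this holds for every $p$. Where such an interval is nonempty, the derivative depends continuously on $p$, so it is locally constant. In particular, it is constant on each of the two unbounded strips.

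Now consider a bounded strip, of thickness $\omega=u_j-u_{j-1}$. For $v\in V$, let $\omega_v$ equal $\omega$ where $\omega>0$ and the derivative is $v$, and let it be $0$ elsewhere. Each $\omega_v$ is continuous and PL, and $\omega=\sum_v\omega_v$. Split the strip into consecutive strips of thicknesses $\omega_v$. ∎

Now let $T,B,\phi,M_0$ define a column retraction. Extend $T$ to a PL map on Euclidean space and apply Lemma B.1. Truncating to $[0,\phi]$ gives PL functions
$$0=u_0\le u_1\le\dots\le u_l=\phi$$
on $B$, with $\partial_sT=v_j$ between $u_{j-1}$ and $u_j$. Discard empty strips. Then every $v_j$ is nonzero, because $T$ is injective.

Put $M_j=M_0\cup T(\{s\le u_j(p)\})$. The column retraction is the composition of the PL maps $\pi_j:M_j\to M_{j-1}$ that fix $M_0$ and replace $s$ by $\min(s,u_{j-1}(p))$. The map $\pi_j$ sends each segment $T(\{p\}\times[u_{j-1}(p),u_j(p)])$ to its initial point and fixes all other points. These segments are pairwise disjoint and parallel to $v_j$. Therefore $\pi_j$ is nondecreasing on the intersection of $M_j$ with each line parallel to $v_j$.

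It remains to extend $\pi_j$ to a slide. Choose coordinates $z=(x,y)$ with $v_j$ as the positive $y$-direction, so that $\pi_j(z)=(x,g(z))$. Define
$$\delta(z,z')=\|x-x'\|_1+(y-y')^+ .$$
For $z,z'\in M_j$, the equation $\delta(z,z')=0$ implies $g(z)\le g(z')$. Triangulate $M_j\times M_j$ so that both $\delta$ and $g(z)-g(z')$ are affine on each simplex. Comparing them at the finitely many vertices gives $C>0$ with
$$g(z)-g(z')\le C\,\delta(z,z')\qquad(z,z'\in M_j).$$
Set
$$\tilde g(z)=\min_{z'\in M_j}\big(g(z')+C\,\delta(z,z')\big),\qquad z\in\mathbb R^q .$$
This function is Lipschitz, is nondecreasing in $y$, and equals $g$ on $M_j$. It is PL because its epigraph is a projection of a finite union of convex polyhedral sets. Hence $(x,y)\mapsto(x,\tilde g(x,y))$ is a slide extending $\pi_j$. ∎

### B.3 Proof of Lemma 3.3

For $\lambda>0$, let $S_\lambda(z)=(\sigma_\lambda(z_1),z_2,\dots,z_q)$. Fix $\lambda\ne1$, and let $\mathcal G_q$ be the set of compositions of $S_\lambda$ and invertible affine maps. This is a group, because $\sigma_\lambda^{-1}(t)=-\sigma_\lambda(-t)/\lambda$.

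**Every shear belongs to $\mathcal G_q$.** Let $U_k$ be the set of functions $u$ on $\mathbb R^k$ for which $(x,y)\mapsto(x,y+u(x))$ belongs to $\mathcal G_{k+1}$. It is a vector space containing the affine functions. For $g\in\mathcal G_k$, conjugation by $g\times\mathrm{id}$ shows that $U_k$ is closed under $u\mapsto u\circ g$. So $U_k$ contains $\sigma_\lambda(x_1)$, and hence $x_1^+$. It therefore contains the positive part of every coordinate function of every $g\in\mathcal G_k$.

We show by induction on $k$ that $U_k$ contains all PL functions. The case $k=0$ is trivial. By the induction hypothesis, $U_k$ contains every PL function that is constant along some direction. By (P1), it suffices to treat $\max(0,\ell_1,\dots,\ell_k)$ with affine $\ell_i$.

The function $m=\max(0,\ell_1,\dots,\ell_{k-1})$ is constant along some direction, which we take as the $x_k$-axis. We have $m\in U_k$ and
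$$\max(0,\ell_1,\dots,\ell_k)=m+(\ell_k-m)^+ .$$
If $\ell_k$ is independent of $x_k$, the last term is in $U_k$. Otherwise $(x_1,\dots,x_{k-1},\ell_k-m)$ is an invertible affine map followed by a shear of $\mathbb R^k$. It lies in $\mathcal G_k$ by induction, so again $(\ell_k-m)^+\in U_k$.

**Leaky-ReLU.** Two layers can apply $\sigma_\alpha\circ\sigma_\alpha$ to the first coordinate and $\sigma_\alpha^{-1}\circ\sigma_\alpha$ to the others. This computes $S_{\alpha^2}$ at width $q$, which proves (a). For (b), write a slide as
$$z\mapsto(z,0)\mapsto(z,u(z))\mapsto z+u(z)v .$$
The middle map is the restriction of a shear of $\mathbb R^{q+1}$, and the other two are affine.

**ReLU.** Call a self-map of $\mathbb R^q$ *realizable* if it agrees on each compact set with a ReLU network of width $q+1$. Realizable maps are closed under composition.

On a compact set, $q$ neurons with large biases carry the coordinates $z=(x,y)$ unchanged. The remaining neuron can start with an affine function of $z$, and then repeatedly take the maximum or minimum with another affine function. This uses $\max(s,\ell)=\ell+(s-\ell)^+$. The result, a max–min string, can then replace $y$. In particular, every $S_\lambda$ is realizable, and so every shear is realizable.

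Apply Lemma B.1 to a slide $(x,y)\mapsto(x,g(x,y))$. If all its slopes in $y$ are positive, it is a composition of a scaling, a shear, and maps
$$y\mapsto u(x)+\sigma_\lambda(y-u(x)),$$
one for each boundary between strips. Such a slide is therefore realizable.

In general, on a given compact set, we may take the slopes on the two unbounded strips to be $1$, by modifying $g$ only for large $|y|$. Treating the bounded strips from the top down, and conjugating by shears, leaves only the maps
$$D_\omega:\ y\mapsto\min\big(y,\max(0,y-\omega(x))\big),\qquad \omega\ge0\text{ PL},$$
which collapse the strip $0\le y\le\omega(x)$.

By (P2), $\omega=\max(c_1^+,\dots,c_l^+)$, where each $c_i$ is a minimum of affine functions. The map $D_{c_i^+}$ equals $\min(y,\max(0,y-c_i))$, a max–min string, so it is realizable. With $\omega'=\sum_i c_i^+$, the composition of these maps is $D_{\omega'}$.

We have $\omega\le\omega'\le l\omega$. Define the slide $E$ by $y\mapsto y$ for $y\le0$, and by
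$$y\mapsto\min(ly,\ y+\omega'-\omega)\quad\text{for }y\ge0 .$$
It has positive slopes, maps $[0,\omega]$ onto $[0,\omega']$, and has slope one above $\omega$. Thus $D_\omega=D_{\omega'}\circ E$ is realizable. ∎

### B.4 Proof of Lemma 4.1

Write $n=d_x$. We may assume that $d_y=2c$ and that $\mathcal K$ contains the ball of radius $2$ about the origin. Identify $x\in\mathbb R^n$ with the polynomial $x_0+x_1t+\dots+x_{n-1}t^{n-1}$. For a polynomial $p$, let $[p]\in\mathbb R^{c+1}$ list its coefficients in degrees $n-c,\dots,n$. Define
$$f(x)=\Big([x^2]+(|x|^2-1)[t^nx],\ \ x_{n-c+1},\dots,x_{n-1}\Big)\in\mathbb R^{c+1}\times\mathbb R^{c-1}.$$

Let $S^{n-c}$ be the unit sphere of polynomials of degree at most $n-c$. For $u\in S^{n-c}$, consider the linear map $A_u(V)=4[uV]$ on polynomials of degree at most $n$. It is onto. Indeed, if the lowest term of $u$ has degree $o$, the polynomials $V=t^{i-o}$, $n-c\le i\le n$, give a nonsingular triangular system.

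For $z=(z',z'')\in\mathbb R^{c+1}\times\mathbb R^{c-1}$, write the minimum-norm solution of $A_u(V)=z'$ as $V=v+\rho t^n$, with $\deg v<n$. This solution is continuous in $(u,z)$ and is unchanged when $(u,z)$ is replaced by $(-u,-z)$. Put
$$\xi(u,z)=v+(1+\rho)u+\tfrac12(0,z''),$$
where $z''$ occupies the last $c-1$ coordinates. We have
$$|\xi(\pm u,\pm z)|^2-1=2\rho\pm2\langle u,v\rangle+O(|z|^2).$$
Hence, uniformly in $u$,
$$f(\xi(u,z))-f(\xi(-u,-z))=\big(4[uv]+4\rho[t^nu],\ z''\big)+O(|z|^2)=z+O(|z|^2).$$
Fix a small $\delta>0$ so that, for $|z|\le\delta$, these two points are distinct and lie in $\mathcal K$, and the error term has norm less than $\delta/2$.

Suppose that width $n+c$ suffices to approximate $f$. As in Section 3.2, there is an embedding $G:\mathcal K\to\mathbb R^{n+c}$ within $\delta/4$ of $(f,0)$. Let $D_\delta$ be the ball of radius $\delta$ in $\mathbb R^{2c}$. The map
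$$\Gamma(u,z)=G(\xi(u,z))-G(\xi(-u,-z))$$
is odd and nowhere zero on $S^{n-c}\times D_\delta$. For $|z|=\delta$, it is at distance less than $\delta$ from $(z,0)$. Therefore the formula
$$\Gamma(su,z)=s\,\Gamma(u,z)+(1-s)(z,0),\qquad 0\le s\le1,\ |z|=\delta,$$
extends it to an odd, nowhere zero map from $\partial(D^{n-c+1}\times D_\delta)\cong S^{n+c}$ to $\mathbb R^{n+c}$. This contradicts the Borsuk–Ulam theorem. ∎

### B.5 Proof of Theorem 4.2

**Upper bounds.** Let $N=\max(2d_x+2,d_y)$, and pad $f$ with zeros to a map into $\mathbb R^N$. For linear functionals $a_1,\dots,a_N$ on $\mathbb R^{d_x}$ and $b_1,\dots,b_N$ on $\mathbb R^N$, put
$$P_i=(b_1f,\dots,b_{i-1}f,\ a_{i+1},\dots,a_N).$$
For a pair with $f(x)\ne f(x')$, the equation $P_i(x)=P_i(x')$ imposes $N-1$ independent linear conditions on the functionals. These pairs form a semialgebraic set of dimension at most $2d_x<N-1$. So for generic functionals, every $P_i$ separates all such pairs, and the $b_i$ form a basis.

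It follows that $b_if=u_i\circ P_i$ for a function $u_i$ on $P_i(\mathcal K)$. Its graph is a compact polyhedron, so $u_i$ is PL and extends to $\mathbb R^{N-1}$.

Start from $(a_1,\dots,a_N)$. For $i=1,\dots,N$, set the $i$-th coordinate to zero, and then apply the shear that adds $u_i$ of the other coordinates to it. The result is $(b_1f,\dots,b_Nf)$, from which a linear map recovers $f$. Lemma 3.3 gives width $N$ for leaky-ReLU and width $N+1$ for ReLU.

**Lower bound in (a).** Since $w_{\rm ex}\ge d_y$, only the case $d_y=2d_x+1$ needs proof. The $d_x$-skeleton $Z$ of the $(2d_x+2)$-simplex embeds linearly in $\mathbb R^{2d_x+1}$. By the van Kampen–Flores theorem (Matoušek, 2003), it does not embed in $\mathbb R^{2d_x}$. Map disjoint simplices in $\mathcal K$ onto the top-dimensional faces of $Z$, and extend to a PL map $f$. Then $f(\mathcal K)\supset Z$.

Consider a leaky-ReLU network of width $2d_x+1$. If one of the square matrices $W_2,\dots,W_{L+1}$ is singular, take the last such matrix. Everything after it is a homeomorphism, so the image of the network embeds in $\mathbb R^{2d_x}$. If none is singular, the image is homeomorphic to the convex set $W_1\mathcal K$, which also embeds in $\mathbb R^{2d_x}$. In neither case can the network equal $f$.

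**Lower bound in (b).** Triangulate $\mathcal K$ so that it has $d_y+1$ pairwise nonadjacent vertices. Send these to the vertices of a full-dimensional simplex in $\mathbb R^{d_y}$, send all other vertices to its barycentre, and extend linearly. The image of the resulting map $f$ affinely spans $\mathbb R^{d_y}$. Every top-dimensional simplex of $\mathcal K$ has a vertex sent to the barycentre. Hence no nonempty open set is mapped into a supporting hyperplane of $f(\mathcal K)$.

Suppose that a ReLU network of width $d_y$ equals $f$. Since $d_y>d_x$, the map $f$ is not affine, so some neuron has negative input somewhere on $\mathcal K$. Take the last layer in which this happens. The later layers act affinely on the data, so
$$f=A\circ\sigma_0\circ g$$
with $A$ affine and $g$ continuous. The map $A$ is invertible because the image of $f$ spans $\mathbb R^{d_y}$. Some coordinate of $g$ is negative on a nonempty open set, and $f$ maps that set into a supporting hyperplane of its image. This is a contradiction. ∎

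### B.6 Proof of Corollary 2.4

Replace the target by the affine span of $f(\mathcal K)$. Then $d_y\le w(f)$.

Let $X=\{(x,x')\in\mathcal K^2:x\ne x'\}$ and $U=\{(x,x'):f(x)\ne f(x')\}$, with the involution that exchanges the factors. For $N\ge\max(N_0,d_y)$, let $F=(f,0):\mathcal K\to\mathbb R^N$, and let $\gamma:U\to S^{N-1}$ be the direction of $F(x)-F(x')$. We use two results.

- If $2N\ge3(d_x+1)$, then $F$ is a uniform limit of embeddings if and only if $\gamma$ extends, after an equivariant homotopy, to an equivariant map $X\to S^{N-1}$. This is Skopenkov's criterion; see Akhmetiev and Melikhov (2017, Theorem 2.4(a)).
- For finite complexes with free actions of a finite group, equivariant extendability is decidable if the target is $k$-connected, $k\ge1$, and the source has dimension at most $2k+1$ (Čadek et al., 2017).

Triangulate $\mathcal K^2$ equivariantly so that the complements of $X$ and $U$ are subcomplexes. The subcomplexes of the barycentric subdivision disjoint from these complements are equivariant deformation retracts of $X$ and $U$. An equivariant simplicial approximation of $\gamma$ on the second subcomplex can be computed by further subdivision. Since $2d_x\le2(N-2)+1$, we can decide whether $F$ is a limit of embeddings.

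Find the least $N\ge\max(N_0,d_y)$ for which it is, and return $W=N+2$. Corollary 3.4 gives $w(f)\le W$. The argument of Section 3.2 shows that the test succeeds at $\max(w(f),N_0)$. Hence the search stops, and $W\le\max(w(f),N_0)+2$. ∎
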